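\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\prox}{\operatorname{prox}_{\alpha g}}
\newcommand{\Fprox}{\mathrm{F}_{\mathrm{prox}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Proximal Gradient Dynamics:\\
A Short Proof of Monotonicity and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter we give a short proof of a theorem of Gokhale, Davydov, and
Bullo: along the proximal gradient dynamics the cost is nonincreasing, limit
points are stationary, and a condition of Polyak-\L{}ojasiewicz type forces
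exponential decay. The proof never differentiates the nonsmooth term. The
state is an average of past proximal points, so Jensen's inequality bounds
the cost by a continuously differentiable function of time. One
differentiation then gives an energy inequality, from which all three claims
follow. The same argument covers regularizers that take the value $+\infty$.
Finally, we show that convergence in distance to the stationary set can fail
for unbounded trajectories, a case that the original statement does not
exclude.
\end{abstract}

\section{Introduction}
Many problems in estimation, learning, and control ask for a minimizer of
$f+g$, where $f$ is a smooth loss and $g$ is a convex penalty or constraint.
The proximal gradient dynamics are a differential equation designed for such
problems. They also describe firing-rate neural networks, with $f+g$ in the
role of the network energy~\cite{CGDRB,MBKM}. In both uses, the basic fact is
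that $f+g$ decreases along trajectories. For a gradient flow this is the
chain rule. Here the ordinary chain rule is unavailable, because $g$ need not
be differentiable.

\textit{Related Work:} For an indicator function $g$, the dynamics were
studied by Antipin~\cite{Antipin} and Bolte~\cite{Bolte}. Abbas and
Attouch~\cite{AA} treated general convex $g$. For nonconvex $f$ with
Lipschitz gradient and a small step size, Bo\c{t} and Csetnek~\cite{BC}
proved that a regularized cost decreases and that limit points are
stationary, using Br\'ezis' chain rule for convex functions. Hassan-Moghaddam
and Jovanovi\'c~\cite{HJ} proved exponential decay of the forward-backward
envelope under a proximal Polyak-\L{}ojasiewicz (PL) condition, a notion that
goes back to~\cite{KNS}.

The theorem for the cost itself, for every step size and every $f\in C^1$, is
due to Gokhale, Davydov, and Bullo~\cite[Theorem~2]{GDB}, and theirs is the
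only earlier proof of it that we know. It bounds a Dini derivative by means
of minimum-norm subgradients at nearby points, and passes to the limit by
local boundedness and outer semicontinuity of $\partial g$. It then applies
versions of LaSalle's principle and Gr\"onwall's lemma for Dini derivatives.

Our proof borrows two ideas. Writing the state as an average of past
projections is the classical way to see that projected dynamics stay
feasible; see~\cite{Bolte}. Replacing the nonsmooth term by its running
average, through Jensen's inequality, is a device of Diakonikolas and
Orecchia~\cite[Section~3.6]{DO}, who use it to bound a duality gap for the
continuous-time Frank-Wolfe method on convex problems. A discrete form
appears in~\cite{FR}.

\textit{Contributions:} We observe that this running average, restarted at an
arbitrary time, yields an energy inequality for the proximal gradient
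dynamics, with no convexity of $f$. This gives a proof of the theorem
of~\cite{GDB} (Theorem~\ref{thm:main} below) under the same hypotheses and
with the same constants. It needs no limits of subgradients, no nonsmooth
chain rule, no comparison theorem for Dini derivatives, and no invariance
principle. Two further theorems of~\cite{GDB} follow in a few lines each. One
clause of the original statement, on convergence to the stationary set, has
to be made precise; see Remark~\ref{rem:reading}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:PL} treats the proximal PL condition,
and Section~\ref{sec:examples} gives two examples that explain how the
theorem is formulated.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}
\emph{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm. A function
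$g\colon\R^n\to\R\cup\{+\infty\}$ is CCP if it is convex, closed, and proper.
Every real-valued convex function on $\R^n$ is continuous, hence
CCP~\cite[Corollary~10.1.1]{Rock}. The relation $p\in\partial g(z)$ means
that $g(z)$ is finite and $g(y)\ge g(z)+\langle p,y-z\rangle$ for all $y$.
The upper right Dini derivative is
$D^+\varphi(t)=\limsup_{h\downarrow0}(\varphi(t+h)-\varphi(t))/h$.

Throughout, $f\in C^1(\R^n)$, $g$ is CCP, and $\alpha>0$ is arbitrary. The
cost and its set of stationary points are
\[
F=f+g,\qquad \Omega=\{x \mid 0\in\nabla f(x)+\partial g(x)\}.
\]

\subsection{The proximal operator}
The point $\prox(v)$ is the minimizer of
$y\mapsto\alpha g(y)+\frac12\|y-v\|^2$. The map $\prox$ is continuous, and
\begin{equation}\label{eq:opt}
z=\prox(v)\iff \alpha^{-1}(v-z)\in\partial g(z).
\end{equation}
For completeness, the Appendix proves these textbook facts and Jensen's
inequality.

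\subsection{The proximal gradient dynamics}
We study the differential equation
\begin{equation}\label{eq:dyn}
\dot x=\Fprox(x):=-x+\prox\bigl(x-\alpha\nabla f(x)\bigr).
\end{equation}
The field $\Fprox$ is continuous, and by~\eqref{eq:opt} its zero set is
$\Omega$.

\begin{defn}[Trajectory]
A trajectory is a $C^1$ solution $x\colon[0,T)\to\R^n$ of~\eqref{eq:dyn} that
cannot be extended to the right. When $T=\infty$, its limit points are the
limits of convergent sequences $x(t_k)$ with $t_k\to\infty$.
\end{defn}

By Peano's theorem and the continuation theorem, at least one trajectory
starts at each point, and a trajectory with $T<\infty$ is
unbounded~\cite[Chapter~II]{Hartman}. We do not assume uniqueness.

\section{Global convergence through an energy inequality}\label{sec:main}
We start with real-valued $g$, which is the setting
of~\cite[Theorem~2]{GDB}.

\begin{thm}[Monotonicity and convergence of the cost]\label{thm:main}
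Suppose that
\begin{itemize}
\item[(A1)] $f\in C^1(\R^n)$;
\item[(A2)] $g\colon\R^n\to\R$ is convex;
\item[(A3)] $F$ attains its minimum value $F^*$.
\end{itemize}
Put $V=F-F^*$. Every trajectory of~\eqref{eq:dyn} is defined for all
$t\ge0$ and has the following properties.
\begin{itemize}
\item[(i)] $V(x(t))$ is nonincreasing, and for every $t\ge0$,
\[
D^+V(x(t))\le-\tfrac1\alpha\|\Fprox(x(t))\|^2 .
\]
\item[(ii)] Every limit point lies in $\Omega$. In particular,
$\dist(x(t),\Omega)\to0$ if the trajectory is bounded.
\item[(iii)] If some $\mu>0$ satisfies
\begin{equation}\label{eq:cond}
\tfrac12\|\Fprox(y)\|^2\ge\mu\alpha^2V(y)\quad\text{for all }y,
\end{equation}
then $V(x(t))\le\e^{-2\mu\alpha t}V(x(0))$ for all $t\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
Let $z=x+\dot x=\prox(x-\alpha\nabla f(x))$. By~\eqref{eq:opt}, the vector
$p=-\nabla f(x)-\dot x/\alpha$ lies in $\partial g(z)$. Thus
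$g(x)\ge g(z)-\langle p,\dot x\rangle$, that is,
\begin{equation}\label{eq:sub}
\langle\nabla f(x),\dot x\rangle+g(z)-g(x)\le-\tfrac1\alpha\|\dot x\|^2 .
\end{equation}
Fix $0\le a<b<T$. For $t\in[a,b]$, solve $\dot x=z-x$ for $x$, and define $u$
by averaging the values of $g$ in the same way:
\begin{align*}
x(t)&=\e^{a-t}x(a)+\int_a^t\e^{s-t}z(s)\,ds,\\
u(t)&:=\e^{a-t}g(x(a))+\int_a^t\e^{s-t}g(z(s))\,ds.
\end{align*}
The weights are positive and have total mass one. Jensen's inequality
therefore gives $g(x(t))\le u(t)$, with equality at $t=a$. Since
$g(z(\cdot))$ is continuous, $u$ is $C^1$ and $\dot u=g(z)-u$. Hence
\begin{equation}\label{eq:diff}
\frac{d}{dt}\bigl(f(x)+u\bigr)\le\langle\nabla f(x),\dot x\rangle+g(z)-g(x).
\end{equation}
Insert~\eqref{eq:sub} and integrate. As $f(x)+u$ equals $F(x)$ at time $a$
and is at least $F(x)$ at time $b$, we obtain the energy inequality
\begin{equation}\label{eq:energy}
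F(x(b))+\frac1\alpha\int_a^b\|\dot x\|^2\,dt\le F(x(a)).
\end{equation}
In particular $\int_0^T\|\dot x\|^2\,dt\le\alpha V(x(0))$. By Cauchy-Schwarz,
$\|x(t)-x(0)\|^2\le\alpha tV(x(0))$, so $T=\infty$.

(i) Monotonicity is immediate from~\eqref{eq:energy}. For the bound on $D^+$,
subtract $F(x(a))$, divide by $b-a$, and let $b\downarrow a$, using the
continuity of $\dot x$.

(ii) Let $\bar x\notin\Omega$. Choose $r,m,M>0$ such that
$m\le\|\Fprox\|\le M$ on the closed ball of radius $2r$ about $\bar x$. If
$\|x(t)-\bar x\|\le r$, the trajectory needs time at least $r/M$ to leave
this ball, so $\int_t^\infty\|\dot x\|^2\,ds\ge m^2r/M$. This is impossible
for large $t$, since the integral converges. Thus $\bar x$ is not a limit
point. Finally, a bounded curve approaches its set of limit points, by
compactness.

(iii) Let $c=2\mu\alpha$. By~\eqref{eq:cond} and (i), we have
$\frac1\alpha\|\dot x\|^2\ge cV(x(b))$ on $[a,b]$. So~\eqref{eq:energy} gives
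\begin{equation}\label{eq:step}
\bigl(1+c(b-a)\bigr)V(x(b))\le V(x(a)).
\end{equation}
Cutting $[0,t]$ into $k$ equal parts yields
$V(x(t))\le(1+ct/k)^{-k}V(x(0))$. Let $k\to\infty$.
\end{proof}

\begin{remark}[The meaning of (ii)]\label{rem:reading}
In~\cite{GDB}, convergence to $\Omega$ is asserted with no mention of
boundedness. As a statement about limit points, it is proved above for all
trajectories. As the statement $\dist(x(t),\Omega)\to0$, it is false under
(A1)--(A3) alone, by Example~\#1. LaSalle's principle, on which~\cite{GDB}
relies, also needs boundedness for that conclusion. Boundedness is automatic
if $F$ has bounded sublevel sets, by (i), and also under~\eqref{eq:cond}, by
Corollary~\ref{cor:state}.
\end{remark}

\begin{remark}[Comparison with differentiating $g$]
The Dini estimate of~\cite{GDB} can be shortened by using the local Lipschitz
continuity of $g$ to replace $x(t+h)$ by $x(t)+h\dot x(t)$. The outcome is
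still a pointwise bound for a nondifferentiable function. Integrating it
takes a further theorem, either on Dini derivatives or on the differentiation
of absolutely continuous functions. That shortcut also breaks down on the
boundary of the domain of an extended-valued $g$. In~\eqref{eq:diff} we
differentiate and integrate a $C^1$ function, and neither issue arises.
\end{remark}

Indeed, the same proof gives~\cite[Theorem~7]{GDB}, in which $g$ may be
infinite.

\begin{thm}[Extended-valued regularizers]\label{thm:extended}
Let $f\in C^1(\R^n)$ and let $g$ be CCP. Then~\eqref{eq:energy} holds along
every trajectory. In particular, $F(x(t))$ is nonincreasing, and once finite
it stays finite. If (A3) holds and $F(x(0))<\infty$, then all conclusions of
Theorem~\ref{thm:main} hold, with~\eqref{eq:cond} needed only where $F$ is
finite.
\end{thm}

\begin{proof}
We may assume $g(x(a))<\infty$, since otherwise~\eqref{eq:energy} is trivial.
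Because $p(t)\in\partial g(z(t))$, the value $g(z(t))$ is finite, and
\[
|g(z(t))-g(z(s))|\le\max\{\|p(t)\|,\|p(s)\|\}\,\|z(t)-z(s)\|.
\]
As $p$ and $z$ are continuous, so is $g(z(\cdot))$. Jensen's inequality now
gives $g(x(t))\le u(t)<\infty$, and the rest of the proof of
Theorem~\ref{thm:main} is unchanged. Assumption (A3) was used only
after~\eqref{eq:energy}.
\end{proof}

\begin{remark}
The invariance of $\{g<\infty\}$ is derived in~\cite{GDB} from Nagumo's
theorem for closed sets. Here it is part of the inequality $g(x)\le u$. It
therefore also holds when this set is not closed, as for a logarithmic
barrier.
\end{remark}

\section{Exponential convergence under the proximal PL condition}
\label{sec:PL}
Following~\cite{KNS}, in the normalization of~\cite{GDB}, let
\begin{multline*}
\mathcal D_g(x,\alpha)=\frac2\alpha\max_{y}\Bigl\{\langle\nabla f(x),x-y\rangle\\
-\frac1{2\alpha}\|x-y\|^2+g(x)-g(y)\Bigr\}.
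\end{multline*}
The next result is~\cite[Theorem~9]{GDB}.

\begin{thm}[Decay under the proximal PL condition]\label{thm:PL}
Assume (A1) and (A3), and let $g$ be CCP. Suppose that
$\frac12\mathcal D_g(\cdot,\alpha)\ge\mu V$ wherever $F$ is finite, for some
$\mu>0$. Then every trajectory with $F(x(0))<\infty$ satisfies
$V(x(t))\le\e^{-\mu\alpha t}V(x(0))$.
\end{thm}

\begin{proof}
Completing the square shows that the maximum is attained at $y=z$. So on
$[a,b]$ the right side of~\eqref{eq:diff} is at most
$-\frac\alpha2\mathcal D_g(x,\alpha)\le-\mu\alpha V(x)\le-\mu\alpha V(x(b))$.
Integrating gives~\eqref{eq:step} with $c=\mu\alpha$, and we conclude as in
(iii).
\end{proof}

\begin{cor}[Convergence of the state]\label{cor:state}
Assume (A1) and (A3), and let $g$ be CCP. If
$V(x(t))\le\e^{-ct}V(x(0))<\infty$ for all $t$, with $c>0$, then $x(t)$
converges to a minimizer of $F$.
\end{cor}

\begin{proof}
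By Cauchy-Schwarz and~\eqref{eq:energy},
$\int_k^{k+1}\|\dot x\|\,dt\le\sqrt{\alpha V(x(0))}\,\e^{-ck/2}$. Summing
over $k$ shows that the trajectory has finite length, so it converges. The
limit is a minimizer because $F$ is lower semicontinuous.
\end{proof}

\section{Examples}\label{sec:examples}
In both examples $n=1$ and $g=0$, so~\eqref{eq:dyn} reads
$\dot x=-\alpha f'(x)$.

\subsubsection*{Example \#1: A trajectory that moves away from $\Omega$}
Let $f(x)=x^2\e^{-x^2}$. The origin is a global minimizer, so (A1)--(A3)
hold, and $\Omega=\{-1,0,1\}$. The dynamics are
$\dot x=2\alpha x(x^2-1)\e^{-x^2}$. The trajectory with $x(0)=2$ is
increasing, so $\dist(x(t),\Omega)\ge1$ for all $t$. Boundedness therefore
cannot be dropped from the second sentence of Theorem~\ref{thm:main}(ii).

\subsubsection*{Example \#2: Two trajectories from one point}
Let $\alpha=1$ and $f(x)=x^2-\frac43|x|^{3/2}$, which is $C^1$ and coercive.
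The dynamics $\dot x=2\sign(x)\sqrt{|x|}-2x$ are solved by $x(t)=0$ and by
$x(t)=(1-\e^{-t})^2$. Thus (A1)--(A3) do not make $\Fprox$ locally Lipschitz,
and the flow map used in~\cite{GDB} need not be well defined.
Theorem~\ref{thm:main} applies to each of the two solutions.

\section{Discussion}
The proof has a simple geometric reading. The pair $(x,u)$ starts in the
epigraph of $g$ and always moves toward $(z,g(z))$, another point of that
convex set, so it never leaves. On the epigraph, the nonsmooth cost is
bounded above by the smooth function $f(x)+u$, to which the ordinary chain
rule applies.

The proximal operator plays no part in the passage from~\eqref{eq:sub}
to~\eqref{eq:energy}. That step is available for any dynamics $\dot x=z-x$ in
which $z$ and $g(z)$ are continuous in time and an inequality
like~\eqref{eq:sub} holds. Variable-metric and Bregman versions of the
dynamics are natural places to use it.

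\appendix[Technical Results]
Both lemmas are standard. We use the fact that a CCP function is the
pointwise supremum of its affine minorants~\cite[Theorem~12.1]{Rock}.

\begin{lemma}[Proximal operator]
If $g$ is CCP, then $\prox$ is well defined and $1$-Lipschitz,
and~\eqref{eq:opt} holds.
\end{lemma}

\begin{proof}
The function $\alpha g+\frac12\|\cdot-v\|^2$ is closed and proper, and it is
coercive because $g$ has an affine minorant. So it has a minimizer $z$.
Comparing $z$ with $z+\lambda(y-z)$ for $0<\lambda\le1$ gives, by convexity,
\[
\alpha\bigl(g(y)-g(z)\bigr)+\langle z-v,y-z\rangle
+\tfrac\lambda2\|y-z\|^2\ge0 .
\]
Letting $\lambda\downarrow0$ shows that $\alpha^{-1}(v-z)\in\partial g(z)$.
If $(v,z)$ and $(v',z')$ both satisfy this inclusion, adding the two
subgradient inequalities gives $\|z-z'\|^2\le\langle v-v',z-z'\rangle$. Hence
$\|z-z'\|\le\|v-v'\|$. This is the Lipschitz bound, and the case $v=v'$ gives
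uniqueness and the converse in~\eqref{eq:opt}.
\end{proof}

\begin{lemma}[Jensen's inequality]
Let $\nu$ be a compactly supported probability measure on $\R^n$, and let $g$
be CCP and $\nu$-integrable. Then $g(\int y\,d\nu)\le\int g\,d\nu$.
\end{lemma}

\begin{proof}
Every affine $\ell\le g$ satisfies
$\ell(\int y\,d\nu)=\int\ell\,d\nu\le\int g\,d\nu$. Take the supremum over
$\ell$.
\end{proof}

\end{document}
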